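\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bH}{\bar H}
\newcommand{\hM}{\widehat M}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\frob}[1]{\|#1\|_{\mathrm F}}
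\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Exact community recovery by DeepWalk and node2vec\\ from $n\log n$ random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeepWalk and node2vec embed a network by sampling short random walks and, in their spectral form, factorizing a matrix of logarithms of co-occurrence counts. The existing guarantees for this method on the stochastic block model let the number of walks tend to infinity for each graph. They also require a window so long that all pairs of nodes co-occur, which forces the degrees to grow polynomially in the number $n$ of nodes.

We remove both requirements. For every fixed window, and under an explicit rank condition, the method recovers all labels once the average degree is at least $C\log n$ and the number of walks is at least $Cn\log n$. Both orders are optimal. When the degree grows faster than $\log n$, we find the sharp threshold in the number of walks. For planted partitions, DeepWalk with window one attains the information-theoretic limit among all procedures that observe the walks, and longer windows need strictly more walks. The proofs rest on concentration bounds for Lipschitz entrywise functions of the co-occurrence matrix, which remain valid when almost all its entries are zero.
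\end{abstract}

\section{Introduction}

A network embedding assigns a point of a low-dimensional space to each node, so that tools for Euclidean data can be applied to a graph. Among the most widely used are DeepWalk, due to Perozzi, Al-Rfou and Skiena~\cite{PAS}, and node2vec, due to Grover and Leskovec~\cite{GL}. Both sample $r$ random walks and count how often two nodes appear between $t_L$ and $t_U$ steps apart. Levy and Goldberg~\cite{LG} and Qiu et al.~\cite{Qiu18} related their training objective to the factorization of a matrix $M$ whose entries are logarithms of normalized counts. Applying $k$-means to the leading eigenvectors of $M$ then gives a method for community detection.

These algorithms are attractive because a modest number of walks is cheap to generate and to store. The theory of the spectral method, however, treats the limit $r\to\infty$, in settings where $M$ has $n^2$ non-zero entries. This leaves the following question.
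\begin{quote}
\emph{If the network is drawn from a stochastic block model, how many walks, and how many edges, are needed for the embedding to identify the community of every node?}
\end{quote}
Let $d=n\rho_n$ be the order of the average degree. Under a rank condition on an explicit $K\times K$ matrix, where $K$ is the number of communities, we prove the following.
\begin{enumerate}
\item[(R1)] If $d\geq C\log n$ and $Cn\log n\leq r\leq\infty$, then DeepWalk and node2vec classify every node correctly. The window can be any fixed one, including the original choice $t_L=1$ (cf.~Theorem~\ref{thm:main}).
\item[(R2)] If $d\gg\log n$, exact recovery by these algorithms has a sharp threshold at $r=I^{-1}n\log n$, for an explicit constant $I$ (cf.~Theorem~\ref{thm:sharp}).
\item[(R3)] If $\log n\ll d\ll n$, no procedure that observes the DeepWalk sample achieves exact recovery below $r=J^{-1}n\log n$, for a second explicit constant $J$. For planted partitions, $I=J$ when $t_U=1$ and $I<J$ when $t_U\geq2$ (cf.~Theorem~\ref{thm:lower} and Corollary~\ref{cor:planted}).
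\end{enumerate}

Our starting point is the work of Barot, Bhamidi and Dhara~\cite{BBD}. Their main theorems take $r=\infty$ and $t_L\geq2$, and bound the number of misclassified nodes by $o(\sqrt n)$. For node2vec with a small backtracking weight they need $d^{t_L}/n$ to exceed a power of $\log n$. For DeepWalk with $t_L\geq3$ they need a further factor $d^{\lfloor t_L/2\rfloor}$. They also suggest that the algorithms may fail when $d^{t_U}\ll n$. Result (R1) covers their range of parameters, and shows that recovery is in fact possible when $d^{t_U}\ll n$. The other closest work is that of Zhang and Tang~\cite{ZT}, who prove exact recovery for simple random walks with $r=\infty$, degrees at least $n^{c}$, and a window that is long enough in terms of $c$. They also treat degree-corrected and rank-deficient models, which we do not.

Several papers study related versions of the problem. Davison, Morgan and Ward~\cite{DMW} prove that minimizers of the loss, averaged over the walks, misclassify $o(n)$ nodes; for DeepWalk they allow $d\gg\log n$. Harker and Bhaskara~\cite{HB} analyze gradient descent, and Kojaku, Radicchi, Ahn and Fortunato~\cite{KRAF} study detectability through a linear approximation. Qiu et al.~\cite{Qiu20} bound the sampling error of the co-occurrence matrix before the logarithm is taken. Sanders, Prouti\`ere and Yun~\cite{SPY} show that $n\log n$ is the critical order of the trajectory length for exact clustering in a block Markov chain. In that model there is no underlying random graph, and their algorithm uses trimming and likelihood refinement. Finally, when $r=\infty$ and $d^{t_U}\ll n$, the matrix $M$ resembles the distance and graph-power matrices used for weak recovery in~\cite{ABRS,SM}.

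\paragraph*{Organization.}
Section~\ref{sec:setup} defines the model and the algorithm, and Section~\ref{sec:results} states the results. Section~\ref{sec:paths} collects estimates on paths and walks, and Section~\ref{sec:conc} proves the concentration bounds. We prove (R1) in Section~\ref{sec:spectral}, and (R2) and the lower bound in (R3) in Section~\ref{sec:threshold}. Computations with the limiting matrices and rates are in Appendix~\ref{app}.

\section{Problem Setup}\label{sec:setup}

We use the model and the algorithm of~\cite{BBD}, but keep the number of walks as a parameter.

\paragraph*{Notation.}
For a matrix $X$, we write $X_{i\star}$ for its $i$-th row and $|X|$ for its entrywise absolute value. Inequalities between matrices are entrywise. We write $\|X\|$ for the operator norm, $\frob X$ for the Frobenius norm, $\|X\|_1=\sum_{i,j}|X_{ij}|$ and $\|X\|_\infty=\max_i\sum_j|X_{ij}|$. For column vectors these are the usual $\ell^2$, $\ell^1$ and $\ell^\infty$ norms. Recall that $\|X\|^2\leq\|X\|_\infty\|X^T\|_\infty$. The indicator vector of a set or an index $S$ is $\one_S$. Positive constants $c,C$ may change from line to line. A statement holds \emph{with overwhelming probability} (w.o.p.) if, for each fixed $k$, it fails with probability $O(n^{-k})$. The constants and the deterministic $o(\cdot)$ terms in such a statement may depend on $k$. Union bounds over polynomially many such events will be used without comment.

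\subsection{Stochastic Block Model}
Fix $K\geq2$. Node $i\in[n]$ has label $g(i)\in[K]$, and $\Theta_0\in\{0,1\}^{n\times K}$ is the membership matrix. Community $a$ has $n_a$ nodes, where $n_a/n\to\pi_a>0$. Distinct nodes $i,j$ are joined independently with probability $\rho_nB_0(g(i),g(j))$, where $\rho_n\leq1$. We call the graph $G$ and its adjacency matrix $A$.

\begin{assumption}
The matrix $B_0$ is fixed, symmetric and invertible, with entries in $(0,1]$.
\end{assumption}

Set $d=n\rho_n$, $\Pi=\diag(\pi_a)$, and
\[
\delta_a=\sum_bB_0(a,b)\pi_b,\qquad \bar\delta=\sum_a\pi_a\delta_a,\qquad \lambda_a=\frac{\delta_a}{\bar\delta},\qquad \mathsf P(a,b)=\frac{B_0(a,b)\pi_b}{\delta_a}.
\]
For an estimated membership matrix $\bar\Theta$, let $\err(\bar\Theta,\Theta_0)$ be the fraction of misclassified nodes, minimized over permutations of the labels. \emph{Exact recovery} means $\err(\bar\Theta,\Theta_0)=0$.

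\subsection{DeepWalk and node2vec}
Fix integers $1\leq t_L\leq t_U<l$ and a weight $\beta>0$, and let $\alpha\geq0$. Write
\[
W=\{t_L,\dots,t_U\},\qquad t=t_U,\qquad \gamma=\sum_{s\in W}(l-s),\qquad \kappa=r/n .
\]

\paragraph*{Step 1: Generating walks.}
A walk $w=(w_1,\dots,w_l)$ starts from a uniformly chosen directed edge. After a step from $u$ to $v$, it moves to a neighbor $x$ of $v$ with probability proportional to $\alpha$ if $x=u$, to $1$ if $x$ is adjacent to $u$, and to $\beta$ otherwise. A walk with no available move steps back. DeepWalk is the case $\alpha=\beta=1$. Let $p_G$ be the law of one walk, and let $\bw=(w^{(1)},\dots,w^{(r)})$ be independent samples from $p_G$.

\begin{assumption}\label{as:walk}
(i) Either $\beta=1$ or $\rho_n\to0$. (ii) Either $\alpha\geq0$ is fixed, or else $\alpha=\alpha_n\leq1$, $t\geq3$ and $d^t\geq n(\log n)^2$.
\end{assumption}
Both assumptions are in force throughout. The second alternative in (ii) is included to cover the choice $\alpha=O(1/n)$ of~\cite{BBD}.

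\paragraph*{Step 2: Computing the $M$-matrix.}
Let $\Gamma_{ij}(w)$ count the pairs $(k,m)$ with $w_k=i$, $w_m=j$ and $|k-m|\in W$. The entries of $\Gamma(w)$ sum to $2\gamma$. We normalize the co-occurrence matrix to have total mass $n$:
\[
H=\frac1{2\gamma\kappa}\sum_{m=1}^r\Gamma(w^{(m)}),\qquad \bH=\E[H\mid G]=\frac n{2\gamma}\E[\Gamma(w)\mid G],\qquad h_i=\sum_jH_{ij}.
\]
The case $r=\infty$ means $H=\bH$. If $G$ has no edges, put $H=0$. With a fixed negative sampling parameter $\nu>0$, which is called $b$ in~\cite{BBD}, define
\begin{equation}\label{eq:M}
M_{ij}=\log\frac{nH_{ij}}{\nu h_ih_j}\quad\text{if }H_{ij}>0,\qquad M_{ij}=0\quad\text{otherwise}.
\end{equation}
For $r=\infty$ this is the $M$-matrix of~\cite{BBD}.

\subsection{Spectral recovery using the \texorpdfstring{$M$}{M}-matrix}
\begin{algo}\label{algo}
Fix $\varepsilon_0\geq0$.
\begin{enumerate}
\item[(S1)] Compute $V\in\R^{n\times K}$, whose columns are orthonormal eigenvectors for the $K$ eigenvalues of $M$ of largest absolute value.
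\item[(S2)] Find a membership matrix $\bar\Theta$ and centers $\bar X\in\R^{K\times K}$ that minimize $\frob{\bar\Theta\bar X-V}^2$ up to a factor $1+\varepsilon_0$, with each row of $V$ assigned to a nearest center. Output $\bar\Theta$.
\end{enumerate}
\end{algo}
The nearest-center requirement is the only addition to the algorithm in~\cite{BBD}. Imposing it on an approximate solution can only lower the objective. Without it, the tolerance $\varepsilon_0$ could be spent on mislabeling a few nodes.

\section{Main results}\label{sec:results}

We first state the general recovery theorem, and then turn to the threshold in the number of walks.

\subsection{Results on exact recovery}
The block matrix that approximates $M$ depends on how $\kappa$, $n$ and the powers of $d$ compare. We assume, as we may along a subsequence, that the limits
\[
x_s=\lim d^s/n,\qquad y_s=\lim\kappa/d^s\quad(s\in W),\qquad y=\lim\kappa/n
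\]
exist in $[0,\infty]$, and call their list the \emph{regime}. Put
\[
D=\min(\kappa,d^t,n),\qquad L=1+\log(n/D).
\]
A typical row of $M$ has of order $D$ non-zero entries. We call the regime \emph{sparse} if $D=o(n)$, and \emph{dense} otherwise.

A \emph{composition} of length $s$ from $a$ to $b$ is a sequence of labels $\sigma=(\sigma_0,\dots,\sigma_s)$ with $\sigma_0=a$ and $\sigma_s=b$. Define
\[
\omega(\sigma)=\prod_{k=1}^sB_0(\sigma_{k-1},\sigma_k)\prod_{k=1}^{s-1}\pi_{\sigma_k},\qquad
q(\sigma)=\frac{l-s}{\gamma\bar\delta\prod_{k=1}^{s-1}\delta_{\sigma_k}},\qquad
Q_{ab}=\sum_\sigma\omega(\sigma)q(\sigma).
\]
Here and below, $\sum_\sigma$ runs over the compositions from $a$ to $b$ of all lengths $s\in W$. For $0<x<\infty$, let $\cP_x(u)$ denote $1/x$ times a Poisson variable of mean $xu$. Put $\cP_0(u)=0$ and $\cP_\infty(u)=u$.

\begin{defn}[Limiting block matrix]\label{def:Z}
In a sparse regime with $y_t=\infty$, let $Z=B_0(\Pi B_0)^{t-1}$. In a sparse regime with $y_t<\infty$, let
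\[
Z_{ab}=\sum_\sigma\omega(\sigma)\,\frac{1-\e^{-2\gamma y_sq(\sigma)}}{2\gamma y_s},
\]
where the fraction is $q(\sigma)$ if $y_s=0$ and is $0$ if $y_s=\infty$. In a dense regime, let
\[
Z_{ab}=\E\Big[\log\frac{Y_{ab}}{\nu\lambda_a\lambda_b}\,;\,Y_{ab}>0\Big],\qquad
Y_{ab}=\cP_{2\gamma y}\Big(\sum_\sigma q(\sigma)\,\cP_{x_s}(\omega(\sigma))\Big).
\]
The inner variables are independent, and the outer one is drawn conditionally on them. For $s=1$, the inner Poisson variable is replaced by a Bernoulli variable of the same mean.
\end{defn}

\begin{thm}\label{thm:main}
Suppose that $Z$ is invertible. There is a constant $C_0$, depending only on $\pi$, $B_0$, the fixed parameters of the algorithm and the regime, with the following property. If
\[
n\rho_n\geq C_0\log n\qquad\text{and}\qquad C_0\,n\log n\leq r\leq\infty,
\]
then for all large $n$, the output of Algorithm~\ref{algo} satisfies $\PR(\err(\bar\Theta,\Theta_0)=0)\geq1-1/n$.
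\end{thm}

The next proposition identifies $Z$ in the main cases. A \emph{planted partition} is a model with $\pi_a=1/K$, in which $B_0$ equals $p_{\rm in}$ on the diagonal and $p_{\rm out}\neq p_{\rm in}$ elsewhere.

\begin{prop}\label{prop:Z}
\begin{enumerate}[(a)]
\item If $\kappa\ll\min(d^{t_L},n)$, then $Z=Q$. This matrix is invertible if $t_L=t_U$, or if $B_0$ is positive definite.
\item If $d^{t}\ll\min(\kappa,n)$, then $Z$ is always invertible.
\item If $n\ll\min(\kappa,d^{t_L})$, then $Z_{ab}=\log(Q_{ab}/(\nu\lambda_a\lambda_b))$.
\item For a planted partition with $p_{\rm in}>p_{\rm out}$ and $\nu\geq1$, the matrix $Z$ is invertible in every regime, except possibly when $\min(\kappa,d^t)$ is of exact order $n$.
\end{enumerate}
\end{prop}

\begin{rem}[Comparison with earlier results]
The hypotheses of the recovery theorems in~\cite{BBD} fall under case (c). There $Z$ is the limit of the block values of their noiseless matrix $M_0$. Its invertibility says that $M_0$ has $K$ eigenvalues of order $n$, which is the form in which their rank assumption is used. Case (b) includes the range $d^t\ll n$, where they prove that $\frob{M-M_0}$ is at least of order $n$. This lower bound does not prevent recovery, because $M$ is close in operator norm to a different block matrix.
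\end{rem}

The order $\log n$ for the degree cannot be lowered: if $d\leq c\log n$ with $c$ small, every community contains many isolated nodes. The order $n\log n$ for $r$ cannot be lowered either, by Theorem~\ref{thm:lower} below.

\subsection{Results on the number of walks}
If a self-avoiding walk visits $i$ at position $k$, its \emph{mark} at $i$ is $z=(k,(z_m)_{m\neq k})$, where $z_m=g(w_m)$. For each $a\in[K]$, define a measure on marks, of total mass $l\lambda_a$, by
\[
\mu_a(z)=\lambda_a\prod_{m>k}\mathsf P(z_{m-1},z_m)\prod_{m<k}\mathsf P(z_{m+1},z_m),\qquad\text{with }z_k:=a.
\]
For a real function $\xi$ on marks and $\tau\in\R$, let
\[
\cR_a(\xi,\tau)=\sup_{\theta\geq0}\Big\{\theta\tau-\sum_z\mu_a(z)\big(\e^{\theta\xi(z)}-1\big)\Big\}.
\]
When $Q$ is invertible, define for $a\neq b$
\[
v^{ab}=(Q\Pi)^{-1}\Big(\frac{\one_b}{\pi_b}-\frac{\one_a}{\pi_a}\Big),\qquad
\xi_{ab}(z)=\frac1{2\gamma}\sum_{m:\,|m-k|\in W}v^{ab}_{z_m},\qquad
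\tau_{ab}=\frac1{2\pi_b}-\frac1{2\pi_a},
\]
and set $I=\min_{a\neq b}\cR_a(\xi_{ab},\tau_{ab})$.

\begin{thm}\label{thm:sharp}
Suppose that $Q$ is invertible, $n\rho_n\gg\log n$ and $r/(n\log n)\to\chi\in(0,\infty)$. Then $0<I<\infty$, and the probability that Algorithm~\ref{algo} achieves exact recovery tends to $1$ if $\chi I>1$ and to $0$ if $\chi I<1$.
\end{thm}

In particular, the threshold does not depend on $\alpha$, $\beta$, $\nu$ or $\rho_n$. To compare it with other procedures, we use the Chernoff--Hellinger divergence of Abbe and Sandon~\cite{AS}, applied to the measures $\mu_a$:
\[
J=\min_{a\neq b}\ \max_{0\leq\theta\leq1}\ \sum_z\Big[(1-\theta)\mu_a(z)+\theta\mu_b(z)-\mu_a(z)^{1-\theta}\mu_b(z)^\theta\Big].
\]

\begin{thm}\label{thm:lower}
Let $\beta=1$ and $\log n\ll n\rho_n\ll n$, and let $g$ be uniform among the labelings with community sizes $n_1,\dots,n_K$. If $\limsup r/(n\log n)<1/J$, then every estimator that is a function of $\bw$ achieves exact recovery with probability $o(1)$.
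\end{thm}

\begin{cor}\label{cor:planted}
For a planted partition,
\[
J=2(1-\vartheta)+(l-2)(1-\vartheta^2),\qquad\text{where}\quad \vartheta=1-\frac{(\sqrt{p_{\rm in}}-\sqrt{p_{\rm out}})^2}{p_{\rm in}+(K-1)p_{\rm out}}.
\]
If $t_U=1$, then $I=J$. If $t_U\geq2$ and $Q$ is invertible, then $I<J$.
\end{cor}

The earlier theory calls for longer windows as the data become sparser. Corollary~\ref{cor:planted} shows that when walks are the scarce resource, the shortest window is best.

\paragraph*{Proof outline.}
Single entries of $M$ need not concentrate, so we do not compare $M$ with a block matrix entry by entry. We show instead that $M/(DL)$ is a Lipschitz entrywise function of $H$, up to an error with small row sums. Changing one walk moves $H$ by $O(1/\kappa)$ in the norm $\|\cdot\|_1$, and changing one edge moves $\bH$ by $O(1/d)$. We use this stability three times. First, it controls bilinear forms in sign vectors, and a bound on small sets upgrades this to the operator norm, in the spirit of~\cite{FO,LLV}. Second, together with the symmetry that exchanges two nodes of one community, it controls each row. Third, it lets us adapt the leave-one-out method of Abbe, Fan, Wang and Zhong~\cite{AFWZ}, resampling first the edges at a node and then the walks through it. The result is an expansion of every row of $V$. For $r$ of order $n\log n$, this reduces exact recovery to a large deviation problem.

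\section{Path counting}\label{sec:paths}

From here on, except in the last step of the proof of Theorem~\ref{thm:main}, we assume
\begin{equation}\label{eq:standing}
d\gg\log n,\qquad \kappa\geq c\log n .
\end{equation}
We use the Chernoff bounds for a sum $X$ of independent $[0,1]$-valued variables:
\begin{equation}\label{eq:chernoff}
\PR(X\geq x)\leq(\e\,\E X/x)^x,\qquad \PR(|X-\E X|\geq\varepsilon\E X)\leq2\e^{-\varepsilon^2\E X/3}\quad(x>0,\ 0<\varepsilon\leq1).
\end{equation}
A walk or path in $G$ is \emph{regular} if it is self-avoiding and, when $\beta\neq1$, no two of its nodes that are two steps apart are adjacent.

\subsection{Moments of path counts}
Fix $i\neq j$. Let $X_\sigma$ count the self-avoiding paths from $i$ to $j$ whose labels form the composition $\sigma$. Let $X^\circ_\sigma$ count the regular ones.

\begin{lem}\label{lem:paths}
Let $\sigma$ have length $s\in W$, and let $s'\in W$.
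\begin{enumerate}[(a)]
\item Both $\E X_\sigma$ and $\E X_\sigma^\circ$ equal $(1+o(1))\omega(\sigma)d^s/n$, and $\Var X_\sigma\leq\E X_\sigma+C(\E X_\sigma)^2/d$.
\item The expected number of ordered pairs of distinct self-avoiding paths from $i$ to $j$, of lengths $s$ and $s'$, is at most $Cd^{s+s'}/n^2$.
\item The variables $nX_\sigma^\circ/d^s$ converge jointly in law to the inner variables $\cP_{x_s}(\omega(\sigma))$ of Definition~\ref{def:Z}.
\item If $t\geq3$ and $d^t\geq n(\log n)^2$, then w.o.p.\ any two nodes, equal or not, are joined by a non-backtracking walk of length $t$.
\end{enumerate}
\end{lem}
\begin{proof}
The formula for $\E X_\sigma$ follows by choosing the interior nodes. A self-avoiding path can be irregular only if $\beta\neq1$, and it then needs an extra edge, which costs a factor $O(\rho_n)=o(1)$.

Fix one path. Suppose that a different path, of length $s'$, shares an edge with it. The second path has $k$ new edges for some $1\leq k\leq s'-1$. It has at most $k-1$ new nodes, because its last new edge ends on the first path. Given that the first path is present, the expected number of such second paths is at most $C\sum_kn^{k-1}\rho_n^k\leq Cd^{s'-1}/n$. Hence the expected number of distinct pairs sharing an edge is
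\begin{equation}\label{eq:overlap}
O(d^{s+s'-1}/n^2).
\end{equation}
Edge-disjoint paths appear independently, so (a) and (b) follow.

In (c) we may replace $X_\sigma^\circ$ by $X_\sigma$, by (a). Markov's inequality settles the lengths with $x_s=0$, and Chebyshev's inequality those with $x_s=\infty$. At most one length has $0<x_s<\infty$. If it is $s=1$, then $X_\sigma=A_{ij}$. Otherwise we use \cite[Theorem 2]{AGG}. It says that a family of indicators with a dependency graph is within total variation distance $O(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_1$ sums the products of the means over equal or adjacent pairs, and $b_2$ sums the joint probabilities over distinct adjacent pairs. Declare two paths adjacent if they share an edge. Then $b_1=O(n^{2s-3}\rho_n^{2s})=O(1/n)$, and $b_2=O(1/d)$ by \eqref{eq:overlap}.

For (d), Janson's inequality \cite[Theorem 2.18]{JLR} bounds the probability that a count of subgraphs with mean $m$ vanishes by $\exp(-m^2/(m+b_2))$. By \eqref{eq:overlap}, this is at most $\exp(-c\min(d^t/n,d))\leq\exp(-c(\log n)^2)$. For equal endpoints, the same count applies to cycles of length $t$ through the node.
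\end{proof}

\subsection{The law of a walk on a typical graph}
Let $\varepsilon_n\to0$, and let $\cG$ be the set of graphs with the following properties.
\begin{enumerate}[(i)]
\item For all $i$ and $b$, the number of neighbors of $i$ in community $b$ is within a factor $1\pm\varepsilon_n$ of $dB_0(g(i),b)\pi_b$.
\item If $\rho_n\to0$, any two distinct nodes have at most $\varepsilon_nd$ common neighbors.
\item Under the second alternative of Assumption~\ref{as:walk}(ii), the conclusion of Lemma~\ref{lem:paths}(d) holds.
\end{enumerate}
By \eqref{eq:chernoff}, we can fix $\varepsilon_n$ tending to zero so slowly that $\PR(G\notin\cG)=O(n^{-k})$ for every $k$. The set $\cG$ is invariant under permutations of the nodes that preserve labels.

\begin{lem}\label{lem:walk}
The following hold uniformly over $G,G'\in\cG$. Let $v=(v_0,\dots,v_s)$ be a walk in $G$, where $0\leq s<l$, and let $\mathcal E$ be the event that $(w_k,\dots,w_{k+s})=v$ for a given position $k$.
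\begin{enumerate}[(a)]
\item We have $p_G(\mathcal E)\leq C/(nd^s)$. If $v$ is non-backtracking, or if $\alpha>0$ is fixed, then $p_G(\mathcal E)\geq c/(nd^s)$.
\item Each regular $w$ has $1+o(1)$ times its probability under the stationary simple random walk. If $v$ is regular, the event that $\mathcal E$ holds and $w$ is irregular has probability $o(1/(nd^s))$ under both laws.
\item If $G$ and $G'$ differ in $m$ edges, then $d_{\rm TV}(p_G,p_{G'})\leq Cm/(nd)$.
\end{enumerate}
\end{lem}
\begin{proof}
By Assumption~\ref{as:walk}(i), the transition weights at a node $x$ sum to $(1+o(1))\beta\deg(x)$. Hence each transition has probability at most $C/d$. It has probability at least $c/d$ if it is not a backtrack, or if $\alpha>0$ is fixed. Along a regular walk it has probability $(1+o(1))/\deg(x)$.

Extend $v$ to a full walk one node at a time. There are at most $Cd^{l-1-s}$ extensions, and at least $cd^{l-1-s}$ of them add no backtrack. At each step only $o(d)$ choices destroy regularity. This proves (a) and (b).

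For (c), let $m_x$ count the changed edges at $x$. The laws of the first edge are at distance at most $Cm/(nd)$. After a common step from $u$ to $x$, the two vectors of transition weights differ by at most $C(m_u+m_x)$ in $\ell^1$. The next steps can therefore be coupled to differ with probability at most $C(m_u+m_x)/d$. By (a), a given node occupies a given position with probability at most $C/n$. Since $\sum_xm_x=2m$, the claim follows.
\end{proof}

We record some consequences for $G\in\cG$. A walk visits $i$ with probability $(1+o(1))l\lambda_{g(i)}/n$. Moreover,
\begin{equation}\label{eq:Hbar}
\bH\leq C\sum_{s\in W}(A/d)^s,\qquad \bH_{ij}\in\{0\}\cup[cd^{-t},C/d],\qquad \sum_j\bH_{ij}=\lambda_{g(i)}+o(1).
\end{equation}
For the lower bound on non-zero entries, note that backtracks do not occur when $\alpha=0$, and use property (iii) of $\cG$ when $\alpha$ varies. Next, fix a regular path with composition $\sigma$ and length $s\in W$. The probability that $w$ is regular and traverses this path, in either direction, is
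\begin{equation}\label{eq:traverse}
(1+o(1))\,2\gamma q(\sigma)/(nd^s).
\end{equation}
Finally, by \eqref{eq:chernoff}, w.o.p.\ each node is visited by at most $C\kappa$ walks, and $\|H\|_\infty\leq C$.

\section{Concentration for functions of the co-occurrence matrix}\label{sec:conc}

This section proves Proposition~\ref{prop:lip}, which replaces entrywise concentration in our analysis. We begin with a variance form of the bounded differences inequality and a bound on small sets.

\begin{lem}\label{lem:bd}
Let $F$ be a function of independent variables $X_1,\dots,X_N$. Suppose that changing one variable changes $F$ by at most $\Lambda$, and that changing $X_k$ within a set of probability at least $1-p_k$ does not change $F$. Then
\[
\PR(|F-\E F|\geq x)\leq2\exp\Big(-\frac{x^2}{2\Lambda^2\sum_kp_k+2\Lambda x}\Big).
\]
\end{lem}
\begin{proof}
As a function of $X_k$, the variable $\E[F\mid X_1,\dots,X_k]$ has oscillation at most $\Lambda$ and is constant on the given set. So the martingale increments are bounded by $\Lambda$ and have conditional variances at most $\Lambda^2p_k$. The bound is Freedman's inequality~\cite{Fr} for this martingale.
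\end{proof}

For edge indicators we can take $p_k=\rho_n$. We apply the lemma to functions $f$ of the graph that are bounded by $Cn$, but are $\Lambda$-Lipschitz in the edges only on $\cG$. To do so, we replace $f$ by $\min_{G'\in\cG}\{f(G')+\Lambda|G\triangle G'|\}$, truncated to $[-Cn,Cn]$. This extension is $\Lambda$-Lipschitz everywhere and agrees with $f$ on $\cG$. Its mean differs from $\E f$ by $O(n^{-k})$ for every $k$.

\begin{lem}\label{lem:small}
For every $\varepsilon>0$ there is a constant $\varepsilon_1>0$ such that w.o.p.\ $\|Hx\|\leq\varepsilon\|x\|$ for all $x$ with at most $\varepsilon_1n$ non-zero coordinates. In particular, w.o.p.\ $\max_i\|H_{i\star}\|=o(1)$.
\end{lem}
\begin{proof}
We first prove a deterministic statement. Let $N\geq0$ be symmetric with $\|N\|_\infty\leq C$, and suppose that
\begin{equation}\label{eq:density}
\one_S^TN\one_S\leq\varepsilon'|S|\qquad\text{whenever }|S|\leq\varepsilon_2n .
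\end{equation}
Let $x$ be supported on a set $S$ with $(1+C/\varepsilon')|S|\leq\varepsilon_2n$. Then $S'=S\cup\{i:(N\one_S)_i>\varepsilon'\}$ has at most $\varepsilon_2n$ elements. By \eqref{eq:density}, we can order $S'$ by repeatedly removing a node whose total weight into the remaining set is at most $\varepsilon'$. In this order, the upper triangular part of $N$ on $S'\times S'$ has row sums at most $\varepsilon'$ and column sums at most $C$. The same holds for the block of $N$ with rows outside $S'$ and columns in $S$. Each of these has norm at most $\sqrt{C\varepsilon'}$, so $\|Nx\|\leq3\sqrt{C\varepsilon'}\|x\|$.

It remains to prove \eqref{eq:density} for any given $\varepsilon'$ and some $\varepsilon_2$. Take $N=A/d$ first. By \eqref{eq:chernoff}, a given $S$ violates \eqref{eq:density} with probability at most $(\e\varepsilon_2/\varepsilon')^{\varepsilon'd|S|/2}$. For small $\varepsilon_2$ this is at most $n^{-(k+2)|S|}$, and we can sum over $S$. So the lemma holds with $A/d$ in place of $H$.

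Together with \eqref{eq:Hbar}, this shows that for any $\varepsilon''>0$ we can choose $\varepsilon_2$ so that w.o.p.\ $\one_S^T\bH\one_S\leq\varepsilon''|S|$ for all $|S|\leq\varepsilon_2n$. This settles $r=\infty$. For finite $r$ and given $G$, the variable $\kappa\one_S^TH\one_S$ is a sum of independent $[0,1]$-valued variables. So $S$ violates \eqref{eq:density} for $H$ with probability at most $(\e\varepsilon''/\varepsilon')^{\varepsilon'\kappa|S|}$. Since $\kappa\geq c\log n$, this is at most $n^{-(k+2)|S|}$ for small $\varepsilon''$.
\end{proof}

\begin{prop}\label{prop:lip}
Let $\varphi_{ab}=\varphi_{ba}:[0,\infty)\to\R$ be $C$-Lipschitz functions with $\varphi_{ab}(0)=0$, which may depend on $n$. Put $\Phi_{ij}=\varphi_{g(i)g(j)}(H_{ij})$ and $Z^\varphi_{ab}=\frac n{n_an_b}\E(\Theta_0^T\Phi\Theta_0)_{ab}$. Then $Z^\varphi=O(1)$, and $Z^\varphi_{g(i)g(j)}=n\E\Phi_{ij}+o(1)$ for $i\neq j$. Moreover, w.o.p.,
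\begin{enumerate}[(a)]
\item $\|\Phi-\Theta_0Z^\varphi\Theta_0^T/n\|=o(1)$;
\item $\max_{i,b}\big|(\Phi\Theta_0)_{ib}-Z^\varphi_{g(i)b}\,n_b/n\big|\leq C\sqrt{\log n/\min(d,\kappa)}$.
\end{enumerate}
\end{prop}
\begin{proof}
Since $|\Phi|\leq CH$, we have $\|\Phi\|_1\leq Cn$, and $\sum_i\E|\Phi_{ii}|=o(n)$ by \eqref{eq:Hbar}. By exchangeability, $\E\Phi_{ij}$ depends only on $g(i)$ and $g(j)$ when $i\neq j$. This gives the claims about $Z^\varphi$, and also $\|\E\Phi-\Theta_0Z^\varphi\Theta_0^T/n\|_1=o(n)$.

Let $F=x^T\Phi x'$, where $\|x\|_\infty,\|x'\|_\infty\leq1$. Changing one walk changes $H$ by at most $2/\kappa$ in $\|\cdot\|_1$, and so changes $F$ by at most $C/\kappa$. Coupling the walks by Lemma~\ref{lem:walk}(c) shows that
\begin{equation}\label{eq:edgelip}
\E[F\mid G]\ \text{ is $(C/d)$-Lipschitz in the edges on }\cG .
\end{equation}
For $r=\infty$, \eqref{eq:edgelip} follows from $\|\bH-\bH'\|_1\leq2n\,d_{\rm TV}(p_G,p_{G'})$, and the steps below that concern the walks are not needed.

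\emph{Part (a).} Apply Lemma~\ref{lem:bd} to the walks given $G$, and then to the edges. For fixed $\varepsilon>0$ and large $n$, we obtain
\[
\PR(G\in\cG,\ |F-\E F|\geq\varepsilon n)\leq4\e^{-c\varepsilon^2n\min(d,\kappa)}.
\]
This can be summed over the $4^n$ pairs of sign vectors. Hence w.o.p.\ the matrix $E=\Phi-\Theta_0Z^\varphi\Theta_0^T/n$ satisfies $|x^TEx'|\leq o(n)\|x\|_\infty\|x'\|_\infty$ for all $x,x'$.

Take $\varepsilon_1\leq\varepsilon^2$ from Lemma~\ref{lem:small}. Split a unit vector as $x=x^\flat+x^\sharp$, where $x^\sharp$ consists of the coordinates larger than $(\varepsilon_1n)^{-1/2}$ in absolute value. There are at most $\varepsilon_1n$ of them. Since $|E_{ij}|\leq C(H_{ij}+1/n)$, we get $\|Ex^\sharp\|\leq C\varepsilon$. Therefore
\[
|x^TEx|\leq|(x^\flat)^TEx^\flat|+3\|Ex^\sharp\|\leq o(1)/\varepsilon_1+C\varepsilon .
\]
As $E$ is symmetric and $\varepsilon$ is arbitrary, (a) follows.

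\emph{Part (b).} Fix $b$, and let $F_i=(\Phi\Theta_0)_{ib}$ and $f_i(G)=\E[F_i\mid G]$. Replacing a walk that avoids $i$ by another such walk does not change $F_i$. Lemma~\ref{lem:bd} with $p_k=C/n$ therefore gives $|F_i-f_i(G)|\leq C\sqrt{\log n/\kappa}$ w.o.p.

Let $g(j)=g(i)$, and let $G^*$ be $G$ with the nodes $i$ and $j$ exchanged. Then $f_j(G)=f_i(G^*)$. Let $\tilde f$ be the Lipschitz extension of $f_i$, and condition on all edges that meet neither $i$ nor $j$. Under this conditioning $G$ and $G^*$ have the same law, so $\tilde f(G)-\tilde f(G^*)$ has mean zero. By \eqref{eq:edgelip}, it is $(C/d)$-Lipschitz in the remaining edges, whose probabilities sum to at most $2d$. Lemma~\ref{lem:bd} gives $|f_i(G)-f_j(G)|\leq C\sqrt{\log n/d}$ w.o.p.

Each $f_i$ is thus within $C\sqrt{\log n/d}$ of the average of the $f_j$ over its community. By \eqref{eq:edgelip}, this average is $C/(nd)$-Lipschitz on $\cG$. By Lemma~\ref{lem:bd}, it is w.o.p.\ within $C\sqrt{\log n/(nd)}$ of its mean, which is $Z^\varphi_{g(i)b}n_b/n$.
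\end{proof}

\section{Analysis of spectral clustering}\label{sec:spectral}

We apply Proposition~\ref{prop:lip} to $M$ in Section~\ref{sec:M}, expand the rows of $V$ in Section~\ref{sec:rows}, and prove Theorem~\ref{thm:main} in Section~\ref{sec:kmeans}.

\subsection{Analysis of the \texorpdfstring{$M$}{M}-matrix}\label{sec:M}

\begin{prop}\label{prop:M}
There is a constant $\zeta>0$ such that $\hM=M/(\zeta DL)$ satisfies the following w.o.p.
\begin{enumerate}[(a)]
\item $\|\hM-\Theta_0Z\Theta_0^T/n\|=o(1)$ and $\|\hM\|_\infty\leq C$.
\item If $\kappa\gg\log n$, then $(\hM\Theta_0)_{i\star}=(Z\Pi)_{g(i)\star}+o(1)$ uniformly in $i$.
\end{enumerate}
\end{prop}

The logarithm is not Lipschitz near zero, so we first control the small entries of $H$. Let $\eta=c_*/D$, where $c_*\in(0,1/2)$ is a sufficiently small constant. Note that in each regime either $\kappa=O(D)$ or $\kappa\gg D$.

\begin{lem}\label{lem:entries}
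W.o.p.\ the following hold for all $i$.
\begin{enumerate}[(a)]
\item Row $i$ of $H$ has at most $CD$ non-zero entries. If $h_i>0$, then $\log(h_i/\lambda_{g(i)})=o(L)$.
\item $\sum_{j:\,0<H_{ij}<\eta}\big(1+\log^2(DH_{ij})\big)=o(D)$. If $\kappa=O(D)$, the sum is always empty.
\item In a sparse regime, every non-zero $H_{ij}$ is at least $c/(D\log n)$.
\end{enumerate}
\end{lem}
\begin{proof}
For finite $r$, non-zero entries are at least $1/(2\gamma\kappa)$.

\emph{Part (a).} The number of non-zero entries is at most $C\kappa$ because $h_i\leq C$, at most $Cd^t$ by the degree bounds, and at most $n$. If $\kappa\geq(\log n)^2$, then $h_i=\lambda_{g(i)}+o(1)$ by \eqref{eq:chernoff} and \eqref{eq:Hbar}. Otherwise $L\geq\frac12\log n$, while a non-zero $h_i$ has $|\log h_i|\leq C\log\log n$.

\emph{Part (b).} If $\kappa=O(D)$, then $\eta\leq1/(2\gamma\kappa)$ for small $c_*$. So let $\kappa\gg D$, in which case $D=\min(d^t,n)$. We first show that
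\begin{equation}\label{eq:smallbar}
\sum_{j:\,0<\bH_{ij}<2\eta}\big(1+\log^2(D\bH_{ij})\big)=o(D).
\end{equation}
If $d^t=O(n)$, this sum is empty for small $c_*$, by \eqref{eq:Hbar}. Suppose that $d^t\gg n=D$. On $\cG$ we have $\bH_{ij}\geq cX_\sigma/d^t$ for $j\neq i$ and any composition $\sigma$ of length $t$. For small $c_*$, Lemma~\ref{lem:paths}(a) and Chebyshev's inequality give $\PR(\bH_{ij}<4\eta)\leq C(n/d^t+1/d)$. Now apply Proposition~\ref{prop:lip}(b) with $r=\infty$ and $\varphi_{ab}(x)=\min(x,4\eta)$. It shows that w.o.p.
\[
2\eta\,\#\{j:\bH_{ij}<2\eta\}\leq\sum_j(4\eta-\bH_{ij})_+\leq C\big(n/d^t+\sqrt{\log n/d}\big).
\]
Each term of \eqref{eq:smallbar} is at most $C\log^2(d^t/n)$, by \eqref{eq:Hbar}. Since $d\geq n^{1/t}$ and $d^t/n\to\infty$, this proves \eqref{eq:smallbar}. It also settles the case $r=\infty$.

For finite $r$, let $\cU_i=\{j:H_{ij}<\bH_{ij}/2\}$. Given $G\in\cG$, the support of $\bH_{i\star}$ has at most $2^{CD}$ subsets $S$. If $\kappa\sum_{j\in S}\bH_{ij}\geq C'D$, then \eqref{eq:chernoff}, applied to $\kappa\sum_{j\in S}H_{ij}$, gives $\PR(S\subset\cU_i\mid G)\leq2\e^{-C'D/12}$. Taking $C'$ large, we get w.o.p.
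\begin{equation}\label{eq:under}
\sum_{j\in\cU_i}\kappa\bH_{ij}\leq C'D.
\end{equation}
Let $S_i=\{j:0<H_{ij}<\eta\}$. Each $j\in S_i$ either appears in \eqref{eq:smallbar}, or lies in $\cU_i$ and has $\bH_{ij}\geq2\eta$. By \eqref{eq:under}, there are $O(D^2/\kappa)$ indices of the second kind. Hence $|S_i|=o(D)$. For $j\in S_i$,
\[
|\log(DH_{ij})|\leq\log^+\frac1{D\bH_{ij}}+\log^+\frac{\bH_{ij}}{H_{ij}}.
\]
The squares of the first term sum to $o(D)$ over $S_i$, by \eqref{eq:smallbar} and the bound on $|S_i|$. The second term is at most $\log2$ outside $\cU_i$. On $\cU_i$ it is at most $\log^+(2\gamma\kappa\bH_{ij})$, so its square is at most $C(\kappa\bH_{ij})^{1/2}$. By the Cauchy--Schwarz inequality and \eqref{eq:under}, these squares sum to at most $C\sqrt{|S_i|D}=o(D)$.

\emph{Part (c).} This is clear if $\kappa\leq C'D\log n$. Otherwise $D=d^t$, and each non-zero $\bH_{ij}$ has $\kappa\bH_{ij}\geq cC'\log n$. For large $C'$, \eqref{eq:chernoff} gives $H_{ij}\geq\bH_{ij}/2\geq c/D$ for all these entries.
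\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:M}]
Define
\[
\varphi_{ab}(x)=\frac1{DL}\log\frac{nx}{\nu\lambda_a\lambda_b}\qquad(x\geq\eta),
\]
and let $\varphi_{ab}$ be linear on $[0,\eta]$ with $\varphi_{ab}(0)=0$. These functions are $C$-Lipschitz. By Lemma~\ref{lem:entries}(a), the matrices $M/(DL)$ and $\Phi$ differ by $o(1/D)$ at each entry with $H_{ij}\geq\eta$. At entries with $0<H_{ij}<\eta$, both are $O((1+|\log(DH_{ij})|)/D)$. Lemma~\ref{lem:entries}(a,b) thus gives, w.o.p.,
\begin{equation}\label{eq:surrogate}
\|M/(DL)-\Phi\|_\infty=o(1).
\end{equation}
The difference is symmetric, so its operator norm is also $o(1)$. By Proposition~\ref{prop:lip}, it remains to show that $n\E\Phi_{ij}\to\zeta Z_{ab}$ for distinct nodes $i,j$ with labels $a,b$.

Let $H^\circ$ be the part of $H$ that comes from regular walks. By Lemma~\ref{lem:walk}(b), $\E\|H-H^\circ\|_1=o(n)$. Exchangeability gives $\E(H_{ij}-H^\circ_{ij})=o(1/n)$, so we may replace $H_{ij}$ by $H_{ij}^\circ$. Graphs outside $\cG$ contribute negligibly to all expectations below.

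\paragraph*{Case I: Sparse regimes.}
Here $L\to\infty$. With $\psi(x)=\min(x/\eta,1)$, we have
\begin{equation}\label{eq:psi}
\varphi_{ab}(x)=\psi(x)/D+O(x/L),
\end{equation}
because $1+|\log(Dx)|\leq CDx$ for $x\geq\eta$. Since $\E H_{ij}=O(1/n)$, it suffices to find the limit of $(n/D)\E\psi(H_{ij}^\circ)$.

We claim that $\PR(0<H^\circ_{ij}<\eta)=o(D/n)$. The event is empty if $\kappa=O(D)$. Otherwise $D=d^t\ll\kappa$. The event then requires a regular path from $i$ to $j$ with length in $W$, which exists with probability $O(D/n)$. Given such a graph in $\cG$, we have $\E[H_{ij}^\circ\mid G]\geq2\eta$ by \eqref{eq:traverse}, for small $c_*$. So the event has conditional probability at most $2\e^{-c\kappa/D}=o(1)$, which proves the claim.

Let $N$ count the regular paths from $i$ to $j$, with length in $W$, that are traversed by some regular walk of the sample. For $r=\infty$, all these paths are counted. Then $H_{ij}^\circ>0$ if and only if $N\geq1$. By \eqref{eq:traverse} and Lemma~\ref{lem:paths}(a),
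\[
\E N=(1+o(1))\sum_\sigma\omega(\sigma)\frac{d^s}n\big(1-\e^{-2\gamma q(\sigma)\kappa/d^s}\big).
\]
A regular walk contains at most one path between $i$ and $j$. Hence two distinct paths, of lengths $s$ and $s'$, are both traversed with probability at most $C\min(1,\kappa/d^s)\min(1,\kappa/d^{s'})$. By Lemma~\ref{lem:paths}(b), $\E N(N-1)\leq C(D/n)^2=o(D/n)$. It follows that $\E\psi(H_{ij}^\circ)=\E N+o(D/n)$. This gives the limit $\zeta Z_{ab}$, with $\zeta=1$ if $y_t=\infty$ and $\zeta=2\gamma\max(1,y_t)$ otherwise.

\paragraph*{Case II: Dense regimes.}
By \eqref{eq:traverse}, on $\cG$ we have $n\E[H_{ij}^\circ\mid G]=(1+o(1))\sum_\sigma q(\sigma)nX_\sigma^\circ/d^s$. For finite $r$ and given $G$, the count $2\gamma\kappa H_{ij}^\circ$ is binomial. Use Lemma~\ref{lem:paths}(c), followed by the Poisson limit of the binomial law if $y<\infty$, or by Chebyshev's inequality if $y=\infty$. We find that $nH_{ij}^\circ$, and hence $nH_{ij}$, converges in law to $Y_{ab}$.

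The numbers $n\eta$ and $n/(DL)$ have positive finite limits, which we call $\eta_\infty$ and $\zeta$. Lemma~\ref{lem:entries}(b) and exchangeability give $\PR(0<H_{ij}<\eta)\to0$, so $\PR(0<Y_{ab}<\eta_\infty)=0$. The functions $u\mapsto n\varphi_{ab}(u/n)$ converge locally uniformly to a continuous function. This limit is $0$ at $0$ and equals $\zeta\log(u/(\nu\lambda_a\lambda_b))$ on $[\eta_\infty,\infty)$. The functions are $O(1+\sqrt u)$ and $\E[nH_{ij}]=O(1)$, which gives uniform integrability. Therefore $n\E\Phi_{ij}\to\zeta Z_{ab}$.
\end{proof}

\subsection{Bound on the rows of the eigenvectors}\label{sec:rows}

\begin{prop}\label{prop:rows}
Let $Z$ be invertible, and put $u_i=(\hM\Theta_0)_{i\star}(Z\Pi)^{-1}$. W.o.p.\ there is an orthogonal matrix $O$ such that
\[
\frob{\sqrt n\,VO-\Theta_0\Pi^{-1/2}}^2=o(n),\qquad\max_i\big\|\sqrt n\,(VO)_{i\star}-u_i\Pi^{-1/2}\big\|=o(1).
\]
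\end{prop}

We use the following form of the Davis--Kahan bound. Let $N$ and $N'$ be symmetric, each with $K$ eigenvalues of absolute value at least $c$ and all other eigenvalues $o(1)$. Then their leading eigenvectors $V,V'$ satisfy
\begin{equation}\label{eq:DK}
\frob{VV^T-V'V'^T}\leq C\frob{(N-N')V}.
\end{equation}
Indeed, write $NV=V\Lambda$ and $P^\perp=\mathrm{Id}-V'V'^T$. Then $P^\perp(N-N')V=(P^\perp V)\Lambda-(N'P^\perp)(P^\perp V)$. The right side has Frobenius norm at least $(c-o(1))\frob{P^\perp V}$, and the left side of \eqref{eq:DK} equals $\sqrt2\frob{P^\perp V}$.

Let $V_0=\Theta_0\diag(n_a)^{-1/2}$, and define
\[
U=\sqrt n\,VV^TV_0,\qquad e_j=\|(U-\sqrt n\,V_0)_{j\star}\|,\qquad R=\lceil1+\|e\|_\infty\rceil .
\]
Thus $R\leq C\sqrt n$. By Proposition~\ref{prop:M}(a), Weyl's inequality and \eqref{eq:DK}, w.o.p.\ $\frob{VV^T-V_0V_0^T}=o(1)$. Hence
\begin{equation}\label{eq:l2}
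\|e\|=o(\sqrt n),\qquad V^TV_0=O+o(1)\ \text{ for some orthogonal }O .
\end{equation}
In particular, the rows of $\sqrt n\,V$ have norm at most $CR$. The main estimate is the following.

\begin{lem}\label{lem:loo}
If $Z$ is invertible, then w.o.p.\ $\big\||\hM|e\big\|_\infty=o(R)$.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:rows} using Lemma~\ref{lem:loo}]
The columns of $U$ span the same space as those of $V$, so $\hM U=UT$ for a $K\times K$ matrix $T$. Multiply on the left by $V_0^T/\sqrt n$. By Proposition~\ref{prop:M}(a) and \eqref{eq:l2}, this gives $T=\Pi^{1/2}Z\Pi^{1/2}+o(1)$. Using $\|\hM\|_\infty\leq C$ and Lemma~\ref{lem:loo}, we obtain
\[
U_{i\star}=(\hM U)_{i\star}T^{-1}=\sqrt n\,(\hM V_0)_{i\star}T^{-1}+o(R)=u_i\Pi^{-1/2}+o(R).
\]
The $u_i$ are bounded, so $R\leq C+o(R)$ and hence $R=O(1)$. Both claims now follow from \eqref{eq:l2}, which gives $\sqrt n\,VO=U(\mathrm{Id}+o(1))$.
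\end{proof}

To prove Lemma~\ref{lem:loo}, we need to know that $e$ is stable under resampling. Primes denote quantities computed from a second sample.

\begin{lem}\label{lem:stable}
Consider a sparse regime with $Z$ invertible. Let $(G',\bw')$ have the same law as $(G,\bw)$, and let them be coupled so that w.o.p.\ $\|H-H'\|_1\leq C$. Then w.o.p.\ $\|e-e'\|=o(R\sqrt d)$. If $\kappa=O(D)$, then w.o.p.\ $\|e-e'\|\leq CR$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:entries}, the non-zero entries of $H$ and $H'$ are at least $\eta_0=c/(D\log n)$. If $\kappa=O(D)$, we can take $\eta_0=c/D$ instead.

At entries where both matrices are positive,
\[
|M_{ij}-M'_{ij}|\leq\frac{|H_{ij}-H'_{ij}|}{\eta_0}+\frac{|h_i-h_i'|}{\min(h_i,h_i')}+\frac{|h_j-h_j'|}{\min(h_j,h_j')}.
\]
Row $i$ has at most $\min(h_i,h_i')/\eta_0$ such entries. So together they contribute at most $3\|H-H'\|_1/\eta_0$ to $\|M-M'\|_1$. If $H_{ij}>0=H'_{ij}$, then Lemma~\ref{lem:entries}(a) gives $|M_{ij}|\leq C(L+|\log(D\eta_0)|)H_{ij}/\eta_0$. The same holds with the two samples exchanged. Hence
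\[
\|\hM-\hM'\|_1\leq\frac C{D\eta_0}\Big(1+\frac{|\log(D\eta_0)|}L\Big).
\]
This is $O(1)$ if $\kappa=O(D)$. In general it is at most $C\log n\,(1+L^{-1}\log\log n)$, which is $o(d)$. Indeed, for $L\geq\log\log n$ this follows from \eqref{eq:standing}, and otherwise $d^t\geq D\geq n/\log n$. Finally, by \eqref{eq:DK},
\[
\|e-e'\|^2\leq\frob{U-U'}^2\leq Cn\frob{(\hM-\hM')V}^2\leq CR^2\|\hM-\hM'\|_\infty\|\hM-\hM'\|_1\leq CR^2\|\hM-\hM'\|_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
In a dense regime $L=O(1)$, and $M_{ij}^2\leq CnH_{ij}$ whenever $H_{ij}\geq\eta$. With Lemma~\ref{lem:entries}(b), this gives $\|\hM_{i\star}\|\leq C/\sqrt n$. The claim then follows from \eqref{eq:l2} and the Cauchy--Schwarz inequality. We therefore consider a sparse regime. Fix $\varepsilon>0$. For any second sample we have
\begin{equation}\label{eq:trunc}
e\leq\min(e',R)+|e-e'|.
\end{equation}

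\paragraph*{Step 1: Resampling the edges at a node.}
Fix $i$, and obtain $G'$ by independently resampling all pairs that contain $i$. W.o.p.\ both graphs lie in $\cG$, and then $d_{\rm TV}(p_G,p_{G'})\leq C/n$. Given the two graphs, couple the walks optimally, one pair at a time. W.o.p.\ at most $C\kappa$ of them differ, so $\|H-H'\|_1\leq C$. For $r=\infty$ this bound is immediate. The pair $(G',\bw')$, and hence $e'$, is independent of $A_{i\star}$.

Fix an integer $R'\geq1$. Given $e'$, the sum $\sum_jA_{ij}\min(e_j',R')/R'$ has independent $[0,1]$-valued terms. Its mean is at most $\rho_n\sqrt n\|e'\|$, which is w.o.p.\ $o(d)$. By \eqref{eq:chernoff}, the sum is w.o.p.\ at most $\varepsilon d$. This holds simultaneously for all $R'\leq C\sqrt n$, and so for $R'=R$. By \eqref{eq:trunc} and Lemma~\ref{lem:stable},
\[
(Ae)_i/d\leq\varepsilon R+\|A_{i\star}\|\,\|e-e'\|/d\leq2\varepsilon R .
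\]
Thus $\|Ae\|_\infty=o(Rd)$. Since $\|A/d\|_\infty\leq C$, \eqref{eq:Hbar} now gives
\begin{equation}\label{eq:step1}
\|\bH e\|_\infty=o(R).
\end{equation}
Suppose that $\kappa\gg D$, so that $D=d^t$. Then \eqref{eq:psi} and the lower bound in \eqref{eq:Hbar} give $|\Phi|\leq C\bH+CH/L$. The lemma follows in this case from \eqref{eq:step1} and \eqref{eq:surrogate}.

\paragraph*{Step 2: Resampling the walks through a node.}
Now let $\kappa=O(D)$. Fix $i$, and let $\mathcal I$ be the set of indices of the walks that visit $i$. Keep $G$, and replace each of these walks by an independent sample from $p_G(\,\cdot\mid w\text{ visits }i)$. The new sample has the same law as the old one. W.o.p.\ $|\mathcal I|\leq C\kappa$, so $\|H-H'\|_1\leq C$, and Lemma~\ref{lem:stable} gives $\|e-e'\|\leq CR$.

Given $G$, $\mathcal I$ and $\bw'$, the original walks indexed by $\mathcal I$ are independent, each with law $p_G(\,\cdot\mid w\text{ visits }i)$. Fix an integer $R'\geq1$, and put $f=\min(e',R')$. Then $\kappa(Hf)_i/R'$ is conditionally a sum of independent $[0,1]$-valued variables. When $G\in\cG$ and $|\mathcal I|\leq C\kappa$, the conditional mean of $(Hf)_i$ is
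\[
\frac{|\mathcal I|}{r\,p_G(w\text{ visits }i)}\,(\bH f)_i\leq C(\bH f)_i .
\]
By \eqref{eq:chernoff}, the event $(Hf)_i>\varepsilon R'+C_\varepsilon(\bH f)_i$ has conditional probability at most $(\e C/C_\varepsilon)^{\varepsilon\kappa}$. For large $C_\varepsilon$, this is below any given power of $1/n$. As before, we may take $R'=R$. Using \eqref{eq:trunc} and $f\leq e+|e-e'|$, we get
\[
(He)_i\leq\varepsilon R+C_\varepsilon(\bH e)_i+\big(C_\varepsilon\|\bH_{i\star}\|+\|H_{i\star}\|\big)\|e-e'\|\leq2\varepsilon R.
\]
The last inequality uses \eqref{eq:step1}, the bound $\|\bH_{i\star}\|^2\leq C/d$ from \eqref{eq:Hbar}, and Lemma~\ref{lem:small}. Since $|\Phi|\leq CH$, the lemma follows from \eqref{eq:surrogate}.
\end{proof}

\subsection{Bounding the number of misclassified nodes}\label{sec:kmeans}

For a node $i$ with label $a$, and for $b\neq a$, define
\[
m_{ib}=\frac{(u_i)_b-1/2}{\pi_b}-\frac{(u_i)_a-1/2}{\pi_a},\qquad m^*=\max_{i}\max_{b\neq g(i)}m_{ib}.
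\]

\begin{lem}\label{lem:kmeans}
Let $Z$ be invertible and fix $\varepsilon>0$. W.o.p., Algorithm~\ref{algo} achieves exact recovery if $m^*\leq-\varepsilon$, and does not if $m^*\geq\varepsilon$.
\end{lem}
\begin{proof}
Multiply the rows of $V$ and the centers by $\sqrt n\,O$, with $O$ from Proposition~\ref{prop:rows}. We locate the centers by the usual comparison argument~\cite{LR}. The true partition, with the rows of $\Pi^{-1/2}$ as centers, has cost $o(n)$. Hence so does the output, and $\frob{\bar\Theta\bar X-\Theta_0\Pi^{-1/2}}^2=o(n)$. Each of the $K$ distinct rows of $\Pi^{-1/2}$ is therefore within $o(1)$ of a center. After relabeling, $\bar X=\Pi^{-1/2}+o(1)$, and all but $o(n)$ nodes receive their true label. So no other relabeling can give exact recovery.

By Proposition~\ref{prop:rows}, the squared distance from row $i$ to center $b$ is
\[
\|u_i\Pi^{-1/2}\|^2-\frac{2(u_i)_b-1}{\pi_b}+o(1),
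\]
uniformly in $i$. The lemma follows because each row is assigned to a nearest center.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First suppose that $\min(d,\kappa)\gg\log n$. By Proposition~\ref{prop:M}(b), $u_i=\one_{g(i)}^T+o(1)$ for all $i$, so $m^*\leq-1/2$. By Lemma~\ref{lem:kmeans}, the algorithm fails with probability $O(n^{-2})$. The whole argument applies equally along a subsequence of values of $n$.

Now suppose that no constant $C_0$ works. Then for each $k$ there is a sequence of models in the given regime, with $\min(d,\kappa)\geq k\log n$, whose failure probability exceeds $1/n$ infinitely often. From the $k$-th sequence choose one such model, of size $n^{(k)}>n^{(k-1)}$. Take it so large that the proportions $n_a/n$ and the ratios defining the regime are within $1/k$ of their limits, in a fixed metric on $[0,\infty]$. If $\beta\neq1$, also require $\rho_n\leq1/k$. Infinitely many of the chosen models satisfy the same alternative of Assumption~\ref{as:walk}(ii). They form a sequence in the given regime with $\min(d,\kappa)\gg\log n$ and failure probability above $1/n$. This contradicts the first paragraph.
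\end{proof}

\section{Analysis of the threshold}\label{sec:threshold}

In this section $d\gg\log n$ and $\kappa/\log n\to\chi\in(0,\infty)$. Thus $D=\kappa$ and $y=y_s=0$. Whatever the limits $x_s$ are along a subsequence, we have $Z=Q$ and $\zeta=2\gamma$.

\subsection{Large deviations of the walks through a node}
For a function $\xi$ on marks, let $\Sigma_i(\xi)$ be $1/\kappa$ times the sum of $\xi$ over the marks at $i$ of the self-avoiding walks that visit $i$.

\begin{lem}\label{lem:tidy}
W.o.p., for every $i$, all but $o(\kappa)$ of the walks through $i$ are self-avoiding and share no node other than $i$ with an earlier walk through $i$. If $\rho_n\to0$, then also, for every $j\neq i$, all but $o(\kappa)$ of them avoid $j$ and have no neighbor of $j$ immediately before or after $i$.
\end{lem}
\begin{proof}
Condition on $G\in\cG$ and on the indices of the at most $C\kappa$ walks through $i$. Reveal these walks in order. By Lemma~\ref{lem:walk}, each is self-avoiding with probability $1-o(1)$, and visits a given other node with probability at most $C/d$. The earlier walks contain $O(\kappa)=o(d)$ nodes. If $\rho_n\to0$, then $i$ and $j$ have $o(d)$ common neighbors. So the number of exceptional walks is dominated by a binomial variable with mean $o(\kappa)$. By \eqref{eq:chernoff}, it is w.o.p.\ at most $\varepsilon\kappa$, for each fixed $\varepsilon>0$.
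\end{proof}

\begin{lem}\label{lem:ld}
Suppose that $\max_z\xi(z)>0$ or $\tau<0$. There is $\varepsilon>0$ such that, with probability tending to one,
\[
\max_{i:\,g(i)=a}\Sigma_i(\xi)<\tau-\varepsilon\ \text{ if }\chi\cR_a(\xi,\tau)>1,\qquad
\max_{i:\,g(i)=a}\Sigma_i(\xi)>\tau+\varepsilon\ \text{ if }\chi\cR_a(\xi,\tau)<1 .
\]
\end{lem}
\begin{proof}
The hypothesis makes the convex function $\cR_a(\xi,\cdot)$ finite near $\tau$, and hence continuous there. Condition on $G\in\cG$. We use Lemma~\ref{lem:walk}(b), property (i) of $\cG$, and reversibility of the simple random walk. They show that a walk is self-avoiding and has mark $z$ at $i$ with probability $(1+o(1))\mu_a(z)/n$. So for each $\theta\in\R$, uniformly in $G$ and in $i$ with $g(i)=a$,
\[
\frac1\kappa\log\E\big[\e^{\theta\kappa\Sigma_i(\xi)}\mid G\big]\to\Psi(\theta):=\sum_z\mu_a(z)\big(\e^{\theta\xi(z)}-1\big).
\]
Markov's inequality gives $\PR(\Sigma_i(\xi)\geq\tau-\varepsilon\mid G)\leq n^{-\chi\cR_a(\xi,\tau-\varepsilon)+o(1)}$. A union bound proves the first claim.

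The function $\Psi$ is finite and differentiable on $\R$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $\Sigma_i(\xi)$ satisfies a large deviation principle with speed $\kappa$, whose rate is the Legendre transform of $\Psi$. This holds along any sequence of choices of $G$ and $i$. Hence, uniformly,
\[
\PR(\Sigma_i(\xi)>\tau+\varepsilon\mid G)\geq n^{-\chi\cR_a(\xi,\tau+2\varepsilon)-o(1)}.
\]
Let $N$ count the nodes of community $a$ with $\Sigma_i(\xi)>\tau+\varepsilon$. In the second case, $\E[N\mid G]\geq n^c$ for small $\varepsilon$. Let $N_m$ be the value of $N$ after the $m$-th walk is resampled. Then $(N-N_m)_+\leq2l$. Also, $(N-N_m)_+$ is at most the number of nodes counted by $N$ that lie on the old or the new walk. Each node w.o.p.\ lies on at most $C\kappa$ old or new walks. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} therefore gives
\[
\Var(N\mid G)\leq\sum_m\E[(N-N_m)_+^2\mid G]\leq C\kappa\,\E[N\mid G]+o(1).
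\]
By Chebyshev's inequality, $N>0$ with probability tending to one.
\end{proof}

\subsection{The threshold of the algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The matrix $Q\Pi$ has positive entries, and $(Q\Pi v^{ab})_b>0$. So $v^{ab}$ has a positive coordinate. Hence $\max\xi_{ab}>0$, and $I<\infty$. From the definitions, $(Q\Pi)_{a\star}=\lambda_a\sum_{s\in W}\frac{l-s}\gamma(\mathsf P^s)_{a\star}$. It follows that
\[
\sum_z\mu_a(z)\xi_{ab}(z)=(Q\Pi v^{ab})_a=-1/\pi_a<\tau_{ab},
\]
and so $I>0$.

By Lemma~\ref{lem:entries}(b), \eqref{eq:surrogate} and \eqref{eq:psi}, $\hM$ is within $o(1)$ in $\|\cdot\|_\infty$ of the matrix with entries $\one\{H_{ij}>0\}/(2\gamma\kappa)$. The entries of $2\gamma\kappa H$ are the co-occurrence counts. By Lemma~\ref{lem:tidy}, only $o(\kappa)$ co-occurrences in each row are repeats. Hence w.o.p.\ $\|\hM-H\|_\infty=o(1)$. Using Lemma~\ref{lem:tidy} again, we obtain
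\[
m_{ib}=(\hM\Theta_0)_{i\star}v^{ab}-\tau_{ab}=\Sigma_i(\xi_{ab})-\tau_{ab}+o(1),
\]
uniformly over nodes $i$ with label $a$. The theorem follows from Lemmas~\ref{lem:kmeans} and~\ref{lem:ld}.
\end{proof}

\subsection{A lower bound for all estimators}
We exchange the labels of two atypical nodes, as in the lower bound of Abbe, Bandeira and Hall~\cite{ABH}. Since the graph is hidden here, we also exchange their unobserved edges.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An estimator can ignore extra walks, so we may assume that $\kappa/\log n\to\chi\in(0,1/J)$. Let $a,b$ attain the minimum in $J$. Put $\xi=\log(\mu_b/\mu_a)$ and $\tau=l(\lambda_b-\lambda_a)$. The function of $\theta$ in the definition of $J$ is concave and vanishes at $0$ and $1$. Hence $\cR_a(\xi,\tau)=\cR_b(-\xi,-\tau)=J$. The rows of $B_0$ are distinct, so $\mu_a\neq\mu_b$. If $\xi\leq0$ everywhere, it follows that $\tau<0$, and the same is true for $(-\xi,-\tau)$. Thus Lemma~\ref{lem:ld} applies to both pairs.

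Let $\mathcal A$ be the event that $G\in\cG$, that each node lies on at most $C\kappa$ walks, that the conclusions of Lemma~\ref{lem:tidy} hold, and that there are nodes $i,j$ with
\begin{equation}\label{eq:pair}
g(i)=a,\qquad g(j)=b,\qquad \Sigma_i(\xi)+\Sigma_j(-\xi)>2\varepsilon .
\end{equation}
For small $\varepsilon$ we have $\PR(\mathcal A)\to1$. On $\mathcal A$, take the first such pair. Let $\cT$ consist of $i$, $j$, and all nodes that come immediately before or after one of them in some walk. Obtain $g'$ from $g$ by exchanging the labels of $i$ and $j$. Obtain $G'$ from $G$ by exchanging $A_{iu}$ and $A_{ju}$ for every $u\notin\cT$. Every edge used by $\bw$ is present in $G'$. We compare the probabilities of the outcomes $(g',G',\bw)$ and $(g,G,\bw)$.

\paragraph*{Step 1: The graph.}
The ratio $\PR(G'\mid g')/\PR(G\mid g)$ is a product over $u\in\cT\setminus\{i,j\}$ of factors bounded above and below by positive constants. If $u$ is adjacent to $i$ but not to $j$, its factor is $(1+o(1))B_0(b,g(u))/B_0(a,g(u))$, because $\rho_n\to0$. If $u$ is adjacent to $j$ but not to $i$, the factor is the reciprocal.

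\paragraph*{Step 2: The walks.}
Since $\beta=1$, a walk with $k$ backtracks has probability
\[
p_G(w)=\frac{\alpha^k}{\|A\|_1\prod_{m=2}^{l-1}(\deg(w_m)-1+\alpha)}.
\]
The exchange preserves $\|A\|_1$ and all degrees other than those of $i$ and $j$. Those two degrees are exchanged, up to an error $O(\kappa)=o(d)$. So each interior visit to $i$ multiplies the probability by $(1+o(1))\delta_a/\delta_b$, and each interior visit to $j$ multiplies it by $(1+o(1))\delta_b/\delta_a$.

\paragraph*{Step 3: Conclusion.}
For a mark $z$ with position $k$, the definition of $\mu_a$ gives
\[
\xi(z)=\sum_{m:\,|m-k|=1}\log\frac{B_0(b,z_m)}{B_0(a,z_m)}+\one\{1<k<l\}\log\frac{\delta_a}{\delta_b}.
\]
Discard the $o(\kappa)$ walks that are exceptional in Lemma~\ref{lem:tidy}. In the remaining walks, the nodes next to $i$ are distinct and are not adjacent to $j$, and the same holds with $i$ and $j$ exchanged. Steps 1 and 2 and \eqref{eq:pair} therefore give
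\[
\log\frac{\PR(g',G',\bw)}{\PR(g,G,\bw)}=\kappa\big(\Sigma_i(\xi)+\Sigma_j(-\xi)\big)+o(\kappa)\geq\varepsilon\kappa .
\]
Restrict the map $(g,G,\bw)\mapsto(g',G',\bw)$ to the outcomes in $\mathcal A$ on which the estimator is exact. This restriction is at most $K!$-to-one. Indeed, $\bw$ determines the estimate, which leaves at most $K!$ choices for $g$. Then $g$ and $g'$ determine $\{i,j\}$, and undoing the exchange recovers $G$. So the probability of exact recovery is at most $\PR(\mathcal A^c)+K!\,\e^{-\varepsilon\kappa}=o(1)$.
\end{proof}

\appendix
\section{Properties of the limiting matrices and rates}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:Z}]
The formulas in (a) and (c), and the formula $Z=B_0(\Pi B_0)^{t-1}$ that gives (b), are special cases of Definition~\ref{def:Z}. With $\Pi'=\diag(\pi_a/\delta_a)$, we have
\[
Q=\frac1{\gamma\bar\delta}\sum_{s\in W}(l-s)B_0(\Pi'B_0)^{s-1}.
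\]
Each summand is invertible. If $B_0$ is positive definite, then so is $B_0(\Pi'B_0)^{s-1}=B_0^{1/2}(B_0^{1/2}\Pi'B_0^{1/2})^{s-1}B_0^{1/2}$. This completes (a).

In (d), $B_0$ is positive definite, $\lambda_a=1$, and $q(\sigma)$ depends only on $s$. In a sparse regime, $Z$ is therefore a non-zero, non-negative combination of the positive definite matrices $B_0(\Pi B_0)^{s-1}$.

The remaining case is $x_t=y=\infty$. Let $z_{\rm in}$ and $z_{\rm out}$ be the diagonal and off-diagonal values of $Z$. The eigenvalues of $Z$ are $z_{\rm in}-z_{\rm out}$ and $z_{\rm in}+(K-1)z_{\rm out}$. For each $s$, the diagonal entries of $B_0(\Pi B_0)^{s-1}$ exceed its other entries. The contribution of $s=t$ to $Y_{ab}$ is deterministic and positive. So we can couple the variables to have $Y_{aa}>Y_{ab}>0$ for $b\neq a$, which gives $z_{\rm in}>z_{\rm out}$. Also $K^{-1}\sum_b\E Y_{ab}\leq K^{-1}\sum_bQ_{ab}=1$. By strict concavity of the logarithm, $z_{\rm in}+(K-1)z_{\rm out}<-K\log\nu\leq0$.
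\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:planted}]
By symmetry and concavity, the maximum in $J$ is attained at $\theta=1/2$. Hence $J=l-\sum_z\sqrt{\mu_a(z)\mu_b(z)}$. Since $\sum_x\sqrt{\mathsf P(a,x)\mathsf P(b,x)}=\vartheta$, each of the two end positions contributes $\vartheta$ to this sum, and each interior position contributes $\vartheta^2$. This gives the formula for $J$.

We have $\tau_{ab}=0$. The vector $\one_b-\one_a$ is an eigenvector of $Q$, so $v^{ab}$ is a non-zero multiple of it. If $t_U=1$, the multiple has the sign of $p_{\rm in}-p_{\rm out}$. Then $\xi_{ab}$ is a positive multiple of $\log(\mu_b/\mu_a)$, and $I=J$.

For any window, exchanging the labels $a$ and $b$ exchanges $\mu_a$ with $\mu_b$ and changes the sign of $\xi_{ab}$. By the Cauchy--Schwarz inequality,
\[
\sum_z\mu_a\e^{\theta\xi_{ab}}=\Big(\sum_z\mu_a\e^{\theta\xi_{ab}}\sum_z\mu_b\e^{-\theta\xi_{ab}}\Big)^{1/2}\geq\sum_z\sqrt{\mu_a\mu_b},
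\]
with equality only if $\e^{2\theta\xi_{ab}}$ is proportional to $\mu_b/\mu_a$. This fails for $\theta=0$, since $\mu_a\neq\mu_b$. If $t_U\geq2$, it also fails for every $\theta>0$, because $\xi_{ab}$ depends on a label $t_U$ steps from position $k$, and $\mu_b/\mu_a$ does not. The supremum defining $\cR_a(\xi_{ab},0)$ is attained, since $\max\xi_{ab}>0$. Hence $I<J$.
\end{proof}

\end{document}
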